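# Short Proofs of Optimal Non-parametric Learning in Repeated Contextual Auctions with Strategic Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit repeated contextual posted-price auctions with a strategic buyer who discounts his surplus and whose valuation is a Lipschitz function of a $d$-dimensional context. Drutsa (2020) proved that his horizon-independent algorithm PELS has strategic regret $O(T^{d/(d+1)})$ in this setting. We give a short, self-contained proof of that theorem, for the same algorithm and parameters and with a smaller constant. The buyer's incentives reduce to two linear inequalities in one unknown, and the regret is summed by one application of Hölder's inequality. We also show that the bound can be attained without penalization rounds, valuation intervals, or separate exploration and exploitation. It is enough to keep one price per box and to lower it after each rejection.

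## 1. Introduction

An ad exchange that repeatedly sells to one advertiser has to learn his valuation from his purchases. The advertiser knows this and may refuse a good offer to obtain better ones later (Amin et al., 2013; 2014). Drutsa (2020) studied this problem when the valuation is an arbitrary Lipschitz function of the good's features. His main theorem bounds the strategic regret of *Penalized Exploiting Lipschitz Search* (PELS) by an explicit quantity of order $T^{d/(d+1)}$. This is the best possible rate even against a truthful buyer (Mao et al., 2018).

The original proof introduces game states, their left and right continuations, envelopes of future prices, and penalization domains. It then passes through two localization propositions, three lemmas, and a linear program over the numbers of boxes of each depth. Several steps are completed in supplementary materials. *Our goal is to find out how little of this is needed.*

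The theorem guarantees a regret bound for PELS, and thereby shows that some deterministic horizon-independent algorithm attains this bound. We simplify both statements.

- **The theorem as stated (Th. 1).** In each box we track one number, the largest valuation minus the stored lower bound. Each decision of the buyer gives one linear inequality for it. Hölder's inequality on the final partition then replaces the linear program.
- **The same bound from a simpler algorithm (Th. 2).** We refine the partition independently of the buyer's decisions. One decision then moves every future price by at most one small step, so the incentive analysis consists of flipping that decision.

The two proofs share the counting argument of Sec. 4 and are otherwise independent. Neither uses an external result other than Hölder's inequality.

## 2. Setup of Repeated Contextual Auctions

We use the model of Drutsa (2020). Let $d\ge1$, $L>0$, and $\mathbb X=[0,1]^d$. The buyer has a private valuation $v:\mathbb X\to[0,1]$ with $|v(x)-v(y)|\le L\|x-y\|_\infty$. In round $t=1,\dots,T$, both parties see a context $x_t\in\mathbb X$, the seller posts a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The seller's algorithm $\mathcal A$ is announced beforehand. It computes $p_t$ deterministically from $x_{1:t}$ and $a_{1:t-1}$, without knowing $T$.

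A *plan* of the buyer in round $t$ specifies $a_t$, and each later decision $a_s$ as a function of $x_{t+1:s}$. Since $\mathcal A$ is deterministic, a plan need not refer to prices. Its *surplus* is

$$\mathbb E\sum_{s=t}^T\gamma^{s-t}a_s\big(v(x_s)-p_s\big),$$

where $\gamma$ is the discount rate and the future contexts are drawn from a distribution $D$. In each round, the *strategic buyer* takes the first decision of a plan with maximal surplus. He may break ties arbitrarily. The actual contexts are arbitrary and need not follow $D$.

The *loss* of round $t$ is $v(x_t)-a_tp_t$, which is at most $1$. The *strategic regret* $\mathtt{SRegret}(T,\mathcal A,v,\gamma,x_{1:T},D)$ is the total loss against the strategic buyer.

Throughout, $0<\gamma\le\gamma_0<1$, and an integer $r$ and a real number $\eta$ satisfy

$$r\ge\big\lceil\log_{\gamma_0}\big((1-\gamma_0)/2\big)\big\rceil,\qquad \eta\ge 2/(1-\gamma_0).\tag{1}$$

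We use these conditions through their consequences

$$\gamma^r/(1-\gamma)\le1/2,\qquad (1-\gamma)\eta\ge2.\tag{2}$$

Finally, we put

$$n:=\lceil(4\eta+6)L\rceil,\qquad N_0:=n^d,\qquad B_T:=\big(N_0(T+N_0)^d\big)^{1/(d+1)}.$$

## 3. Related Work and Background

**Related Work.** Strategic regret was introduced by Amin et al. (2013). Penalization rounds were developed for a fixed valuation by Mohri & Munoz (2014) and Drutsa (2017), and Zuo (2026) studies the fixed-valuation problem with menus in place of posted prices. Parametric contextual valuations were treated by Amin et al. (2014) and Golrezaei et al. (2019). For Lipschitz valuations, Mao et al. (2018) consider a truthful buyer and Zuo (2024) considers corrupted answers. For the strategic Lipschitz buyer, the only earlier proof of the optimal rate that we know is that of Drutsa (2020).

**Background on Pricing Algorithms.** Theorem 1 of Drutsa (2020) states that PELS, with parameters (1) and exploitation rate $g(m)=2^m$, satisfies

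$$\mathtt{SRegret}(T,\mathcal A,v,\gamma,x_{1:T},D)\le C\,B_T,\qquad C:=2^{d+1}r(2\eta+3+L^{-1})+1,\tag{3}$$

for all $T$, $v$, $\gamma\le\gamma_0$, $x_{1:T}$, and $D$. This is the statement we prove.

Several of our ingredients have earlier sources. The comparison plans in Lemma 2 are those of Drutsa (2020, Prop. 1 and 2); our simplification lies in how they are evaluated. Lowering the price after each rejection is the rule of the non-contextual algorithm Monotone (Amin et al., 2013). The principle that a buyer with little influence on future prices is nearly truthful was implemented through differential privacy by Liu et al. (2018) and through delays by Haghtalab et al. (2022). Refining a partition where contexts accumulate is standard (Hazan & Megiddo, 2007; Slivkins, 2014; Mao et al., 2018). Counting cubes by Hölder's inequality is a classical device of adaptive approximation (cf. Birman & Solomyak, 1967).

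## 4. Refinement Algorithms

### 4.1. Auxiliary Definitions

A *refinement algorithm* maintains a partition of $\mathbb X$ into cubes, called *boxes*. It starts with $N_0$ boxes of side $1/n$ and *depth* $0$. Round $t$ is *served* by the box of the current partition that contains $x_t$. A box of depth $m$ may be *split* into $2^d$ equal children of depth $m+1$, but only after it has served at least $2^m$ rounds. The *loss of a box* is the total loss of the rounds that it serves.

On a box of depth $m$, the valuation varies by at most

$$\delta_m:=L2^{-m}/n\le 2^{-m}/(4\eta+6).\tag{4}$$

### 4.2. From One Box to the Total Regret

**Proposition 1.** *Let $c>0$. Suppose that, in a run of a refinement algorithm, each box of depth $0$ loses at most $2c$ and each other box loses at most $c$. Then the total loss is at most $2^{d+1}cB_T$.*

*Proof.* If $j$ splits occur, the final partition has $K=N_0+(2^d-1)j$ boxes, and the total loss is at most $2cN_0+c2^dj\le2cK$. The depths $m_1,\dots,m_K$ of the final boxes satisfy

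$$\sum_i2^{-dm_i}=N_0,\qquad \sum_i2^{m_i}\le N_0+2^{d+1}T\le 2^{d+1}(T+N_0).$$

The equality says that the volumes add up to $1$. The second sum starts at $N_0$, and a split at depth $m$ adds less than $2^{d+1}2^m$ to it. This is at most $2^{d+1}$ per round served by the split box, which gives the inequality. By Hölder's inequality,

$$K=\sum_i\big(2^{-dm_i}\big)^{\frac1{d+1}}\big(2^{m_i}\big)^{\frac d{d+1}}\le N_0^{\frac1{d+1}}\big(2^{d+1}(T+N_0)\big)^{\frac d{d+1}}=2^dB_T.\qquad\square$$

## 5. Penalized Exploiting Lipschitz Search

PELS (Drutsa, 2020, Sec. 5) is the following refinement algorithm. Each box stores two numbers $u$ and $w$, whose difference $w-u$ we call the *gap*. Initial boxes have $u=0$ and $w=1$, and children inherit both numbers from their parent. In the rounds that it serves, a box of depth $m$ acts as follows, with $\delta=\delta_m$.

1. *Exploration.* Post $u+\eta\delta$.
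   - On acceptance, set $u\leftarrow u+\delta$.
   - On rejection, set $w\leftarrow u+(2\eta+2)\delta$ and post the *penalization price* $1$ in the box's next $r-1$ rounds.

   Repeat this step until the gap is less than $(2\eta+3)\delta$.
2. *Exploitation.* Post $u$ for $2^m$ rounds, ignoring the answers. Then split.

If a penalization price is ever accepted, all later prices in all boxes equal $1$. Otherwise, disjoint boxes do not interact.

### 5.1. Optimality of the PELS Algorithm

We first record what the update rules imply for any buyer.

**Lemma 1.** *A box of depth $m$ always has gap at most $2^{-m}$, and it has at most $2\eta+4+L^{-1}$ exploration rounds. At most one of these is a rejection, after which $w<1$.*

*Proof.* We show by induction on $m$ that a box is created with $w\le1$ and with gap in $[(2\eta+3)\delta_m,\,2^{-m}]$. For $m=0$ this follows from (4).

If it holds for a box, then each exploration round of that box starts with gap at least $(2\eta+3)\delta$. An acceptance lowers the gap by $\delta$. A rejection strictly lowers $w$, leaves the gap $(2\eta+2)\delta$, and so ends exploration. Hence the final gap lies in $[(2\eta+2)\delta,(2\eta+3)\delta)$. By (4), this interval is contained in $[(2\eta+3)\delta_{m+1},\,2^{-m-1}]$, which completes the induction.

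The $j$-th exploration round follows $j-1$ acceptances, so $2^{-m}-(j-1)\delta\ge(2\eta+3)\delta$. Thus $j\le n/L-2\eta-2\le2\eta+4+L^{-1}$. $\square$

Next we show that $u$ and $w$ enclose the valuation.

**Lemma 2.** *The strategic buyer accepts no penalization price. At all times, each box $X$ satisfies $u\le v\le w$ on $X$, and the first inequality is strict if $u>0$.*

*Proof.* We use induction over rounds. The bounds hold initially and are inherited at splits. In a penalization round, $v(x_t)\le w<1$ by Lemma 1. A plan that accepts then has negative surplus, while rejecting everything gives $0$, so the buyer rejects.

It remains to consider an exploration round $t$ served by $X$. Take an optimal plan $\sigma$ that starts with the buyer's decision $a_t$. We may assume that $\sigma$ never accepts a penalization price, since rejecting it and everything after it is no worse. Let $S$ be the part of the surplus of $\sigma$ that comes from rounds with context in the set $X$.

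The buyer could take either decision now, reject all later goods in $X$, and follow $\sigma$ outside $X$. This leaves his prices and purchases outside $X$ unchanged. Optimality of $\sigma$ therefore gives

$$S\ge\max\{0,\ v(x_t)-p_t\}.$$

Put $\Delta:=\sup_Xv-u\ge0$, with $u$ taken before the update. By (4),

$$\Delta-(\eta+1)\delta\le v(x_t)-p_t\le\Delta-\eta\delta.$$

No later price in $X$ is below $u$, so each later purchase in $X$ gains at most $\Delta$ before discounting.

*If the buyer accepts*, then

$$0\le S\le\Delta\sum_{i=0}^{T-t}\gamma^i-\eta\delta.$$

The sum is less than $1/(1-\gamma)$, so $\Delta>(1-\gamma)\eta\delta\ge2\delta$ by (2). Hence $v\ge u+\Delta-\delta>u+\delta$ on $X$, and $u+\delta$ is the new lower bound.

*If the buyer rejects*, then $\sigma$ buys nothing in $X$ before round $t+r$, so by (2)

$$\Delta-(\eta+1)\delta\le S\le\Delta\,\frac{\gamma^r}{1-\gamma}\le\frac\Delta2.$$

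Hence $v\le u+\Delta\le u+(2\eta+2)\delta$ on $X$, and the last expression is the new upper bound. $\square$

**Theorem 1.** *Let $\mathcal A$ be PELS with parameters (1). For every $T$, every $L$-Lipschitz $v:\mathbb X\to[0,1]$, every $\gamma\in(0,\gamma_0]$, every $D$, and every $x_{1:T}\in\mathbb X^T$,*

$$\mathtt{SRegret}(T,\mathcal A,v,\gamma,x_{1:T},D)\le2^{d+1}\Big(r+\eta+3+\frac1{2L}\Big)B_T\le C\,B_T.$$

*Proof.* Consider a box of depth $m$. By Lemma 2, its exploitation price $u$ is either $0$ or strictly below the valuation. The answer does not affect later prices, so the seller earns $u$ in both cases. Hence each exploitation round, and each accepted exploration round, loses at most $w-u\le2^{-m}$.

There are at most $r$ other rounds: one rejected exploration round and $r-1$ penalization rounds. By Lemma 1, the box loses at most

$$r+2^{-m}\big(2^m+2\eta+4+L^{-1}\big).$$

With $c:=r+\eta+3+1/(2L)$, this is at most $c$ for $m\ge1$ and at most $2c$ for $m=0$. Prop. 1 gives the first inequality. The second holds because $r,\eta\ge1$ imply $c\le r(2\eta+3+L^{-1})$. $\square$

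This completes the proof of (3).

## 6. Pricing without Penalization

PELS needs penalization because one rejection can keep prices in a box low for the rest of the game. The following refinement algorithm, which we call *Markdown*, limits the effect of every decision instead. Put

$$k:=\lfloor2\eta\rfloor+1,\qquad\varepsilon_m:=2^{-m}/(\eta+2).$$

By (4), the valuation varies by at most $\varepsilon_m$ on a box of depth $m$. Each box stores one price $p$, equal to $1$ in the initial boxes. A box of depth $m$ follows two rules.

1. Post $p$. On rejection, set $p\leftarrow\max\{p-\varepsilon_m,0\}$.
2. After serving $k+2^m$ rounds, split and give each child the price $p+\eta\varepsilon_{m+1}$.

### 6.1. Optimality of the Markdown Algorithm

**Lemma 3.** *Let round $t$ be served by a box of depth $m$. If the strategic buyer accepts, then $p_t\le v(x_t)$. If he rejects, then $p_t\ge v(x_t)-(\eta-2)\varepsilon_m$.*

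*Proof.* Take an optimal plan that starts with $a_t$. Flip $a_t$ and keep all later decisions. The partition depends only on the contexts, and every price update is a nondecreasing $1$-Lipschitz map. So, for any future contexts, each later price under acceptance exceeds the corresponding price under rejection by an amount in $[0,\varepsilon_m]$.

Switching to rejection therefore gains at least $p_t-v(x_t)$. Switching to acceptance gains at least $v(x_t)-p_t-\varepsilon_m\gamma/(1-\gamma)$. A switch from an optimal plan cannot have positive gain, and $\gamma/(1-\gamma)\le\eta/2-1\le\eta-2$ by (2). $\square$

Call a round a *miss* if a positive price is rejected. In every other round the seller earns $p_t$, and $p_t\le v(x_t)$.

**Lemma 4.** *Against the strategic buyer, a box $X$ of depth $m$ has at most $k$ misses, and its price is always at least $\sup_Xv-\eta\varepsilon_m$.*

*Proof.* Write $\varepsilon=\varepsilon_m$. We prove both claims by induction on $m$, together with the following bounds on the starting price $q$ of the box:

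$$v(x)-\eta\varepsilon\le q\le v(x)+(\eta+2)\varepsilon\qquad\text{for all }x\in X.\tag{5}$$

At depth $0$ these bounds hold because $q=1=(\eta+2)\varepsilon_0$.

Assume (5) for $X$. By Lemma 3, the price after a rejection in round $t$ is at least $v(x_t)-(\eta-1)\varepsilon\ge\sup_Xv-\eta\varepsilon$. This proves the claim on the price.

If the $j$-th miss occurs in round $t$, then $p_t=q-(j-1)\varepsilon$. Lemma 3 and (5), applied at $x_t$, give $q-p_t\le2\eta\varepsilon$. Hence $j\le k$.

Finally, if $X$ splits, it has served more than $k$ rounds, so one of them, say $t$, was not a miss. The price of a box never increases, so its final price $p$ satisfies

$$v(x)-\eta\varepsilon\le p\le p_t\le v(x_t)\le v(x)+\varepsilon\qquad\text{for all }x\in X.$$

Adding $\eta\varepsilon/2$ gives (5) for the children, whose step is $\varepsilon/2$. $\square$

**Theorem 2.** *Let $\mathcal A$ be Markdown with $\eta\ge2/(1-\gamma_0)$. For all $T$, $v$, $\gamma$, $D$, and $x_{1:T}$ as in Th. 1,*

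$$\mathtt{SRegret}(T,\mathcal A,v,\gamma,x_{1:T},D)\le2^{d+1}(2\eta+2)B_T\le C\,B_T.$$

*Proof.* A box of depth $m$ serves at most $k+2^m$ rounds. By Lemma 4, all but at most $k$ of them lose at most $\eta\varepsilon_m\le2^{-m}$ each. The box thus loses at most $k+1\le2\eta+2$, and Prop. 1 applies. $\square$

## 7. Extensions and Discussion

### 7.1. Analysis of the Regret Upper Bounds

Fix $d$ and $L$, put $H=1/(1-\gamma_0)$, and take the smallest parameters allowed by (1). As $H\to\infty$, the coefficient of $B_T$ has order $H^2\log H$ in (3), order $H\log H$ in Th. 1, and order $H$ in Th. 2. The matching lower bound in $T$ is not part of (3). Drutsa (2020) takes it from Mao et al. (2018, Th. 7), and we do not reprove it.

### 7.2. Two Details of the Original Argument

The original linear program uses the constraint $\sum_{m>0}g(m-1)N_m\le T$, where $N_m$ counts the boxes of depth $m$. As printed, this charges the exploitation rounds of one parent to each of its $2^d$ children. Only the constant is affected, and Th. 1 confirms that the stated constant is valid.

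The original argument also takes it that penalization prices are always refused, although a buyer with $v(x_t)=1$ could be indifferent. Lemmas 1 and 2 show that $v(x_t)<1$ in every penalization round that actually occurs, so no tie-breaking rule is needed.

### 7.3. Other Beliefs and Discounts

All our comparisons of plans hold for each sequence of future contexts. The buyer's beliefs may therefore be correlated across rounds and may change during the game. The proof of Th. 2 also applies unchanged to any positive discount weights $\gamma_t$ with $\sum_{s>t}\gamma_s\le(\eta-2)\gamma_t$ for all $t$.

## 8. Conclusions

We proved the regret bound of Drutsa (2020) for PELS, over its full parameter range and with a smaller constant, from two short lemmas and Hölder's inequality. We then obtained the same bound from a two-rule algorithm with no penalization. In both cases the rate has the same explanation: each box loses a bounded amount, and $T$ rounds create only $O(T^{d/(d+1)})$ boxes.
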